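# Online MaxInfoRL: Optimal convergence rates for Boltzmann exploration with information gain

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxInfoRL (Sukhija et al., 2025a) adds an information gain bonus to Boltzmann exploration. Its convergence theorem evaluates policies in the true MDP, holds the bonus fixed, and gives no rate. Its regret theorem covers only an $\epsilon$-greedy variant on bandits. We analyze the Boltzmann iteration in continuous MDPs with unknown kernelized dynamics and rewards, a bonus that follows the data, and one policy update per episode. For the usual kernels, the total soft suboptimality over $N$ episodes is at most of the order of the maximum information gain, with no $\sqrt N$ factor and with polynomial constants. For Matérn kernels it is $O(N^{d/(2\nu+2d)})$, which we show is minimax optimal. The standard optimistic bonus can incur the square of this regret, and using no bonus can incur regret exponential in the inverse temperature.

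## 1 Introduction

Soft actor-critic (Haarnoja et al., 2018) explores through the entropy of its policy. Sukhija et al. (2025a) direct this exploration by also rewarding information about the unknown dynamics. Their main theorem (Theorem 3.1 there) states that alternating soft evaluation and soft improvement converges to an optimal policy. This is a statement about planning: the transitions are known, and the limit is optimal for a reward that still contains the bonus. For learning, they bound the bandit regret of an $\epsilon$-greedy rule, at best by order $(N\Gamma_N)^{2/3}$, where $\Gamma_N$ is the maximum information gain. They leave MDPs open.

Later results use a bonus proportional to a confidence width. With such a bonus, Sukhija et al. (2025b) obtain regret $O(\Gamma_N^{3/2}\sqrt N)$ in MDPs. For the entropy-regularized objective, Zhao et al. (2025) remove the $\sqrt N$, but pay the product of two complexity terms, one for estimation and one for exploration. We show that with the information gain bonus, the exploration term does not grow with $N$.

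**Contributions**

1. We prove a finite-time guarantee for the MaxInfoRL iteration with unknown dynamics and a data-dependent bonus. The comparator is the soft-optimal policy of the true task, without any bonus.
2. We obtain soft regret $O(\log N)$ for linear kernels, $O(\log^{d+1}N)$ for RBF kernels, and $O(N^{d/(2\nu+2d)})$ for Matérn kernels. The last rate has a matching lower bound. The original bonus attains it for $\nu>d/2$, and a thresholded bonus attains it for every $\nu>0$.
3. We separate information gain from both optimism and undirected Boltzmann exploration.

## 2 Background

### 2.1 Problem Setting

States lie in $\mathbb R^{d_s}$. The action set $\mathcal A\subset\mathbb R^{d_a}$ has finite positive volume and uniform distribution $u$. Write $z=(s,a)$ and $D=d_s+1$. As in Sukhija et al. (2025a), the next state and the observed reward form the vector
$$y=f^*(z)+w,\qquad w\sim\mathcal N(0,\sigma^2I_D),$$
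with independent noise. Let $P$ be the transition kernel and $r=f^*_D$ the mean reward, with $|r|\le r_{\max}/2$. The discount is $\gamma\in[0,1)$, $H=1/(1-\gamma)$, and the initial distribution is $\rho$.

**Assumption 1.** The kernel $k$ is measurable, has a separable RKHS, and satisfies $k(z,z)\le1$. Moreover, $\sum_j\|f_j^*\|_k^2\le B^2$. The agent knows $k,B,\sigma,r_{\max}$.

### 2.2 Boltzmann Exploration

Fix a temperature $\alpha_1>0$. The soft Bellman operator is
$$\mathcal T^\pi V(s)=\mathbb E_{a\sim\pi(\cdot|s)}[r(z)+\gamma PV(z)]-\alpha_1\mathrm{KL}(\pi(\cdot|s)\,\|\,u).$$
Its last term is the entropy bonus, up to a constant. Its fixed point is the soft value $V^\pi$.

**Assumption 2.** The class $\Pi$ is convex and contains $u$, and each member has $\sup_s\mathrm{KL}(\pi(\cdot|s)\|u)<\infty$. For every bounded measurable $Q$, a measurably chosen $\pi\in\Pi$ maximizes $\mathbb E_\pi Q-\alpha_1\mathrm{KL}(\pi\|u)$ at all states.

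The main example is the class of all policies with bounded entropy, where the maximizer is $\pi\propto e^{Q/\alpha_1}$. We call $\pi$ *greedy* for $V$ if it maximizes $\mathcal T^\pi V$. The Pythagorean inequality for KL projections onto convex sets (Csiszár, 1975, Theorem 2.2) then gives
$$\mathcal T^{\pi'}V\le\mathcal T^\pi V-\alpha_1\mathrm{KL}(\pi'\|\pi)\qquad\text{for all }\pi'\in\Pi.\tag{1}$$

The operator $\mathcal T=\max_{\pi\in\Pi}\mathcal T^\pi$ is a monotone $\gamma$-contraction. Its fixed point $V^*$ is the value of an optimal policy $\pi^*$. We measure convergence by the *soft regret*
$$R_N=\sum_{n=1}^N\mathbb E_{s\sim\rho}\big[V^*(s)-V^{\pi_n}(s)\big].$$

### 2.3 Information gain as an intrinsic reward

Let $\phi(z)=k(z,\cdot)$. Given transitions $(z_i,y_i)_{i<n}$, the Gaussian process model with noise parameter $\lambda$ is
$$A_n=\lambda I+\sum_{i<n}\phi(z_i)\phi(z_i)^\top,\qquad \mu_{n,j}=A_n^{-1}\sum_{i<n}\phi(z_i)y_{i,j},\qquad\sigma_n^2(z)=\lambda\|\phi(z)\|^2_{A_n^{-1}}.$$
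The MaxInfoRL bonus of this model and the maximum information gain (Srinivas et al., 2010) are
$$I_n(z)=D\log\big(1+\sigma_n^2(z)/\lambda\big),\qquad \Gamma_m=\sup_{z_1,\dots,z_m}\tfrac12\log\det\big(I+[k(z_i,z_j)]_{i,j\le m}\big).$$

## 3 Online MaxInfoRL

### 3.1 One policy update per episode

Start from any $\pi_0\in\Pi$. In episode $n=1,\dots,N$:

1. **Model.** Let $r_n$ and $P_n$ be the reward and transition kernel obtained by replacing $f^*$ with $\mu_n$. Set $b_n=(\alpha_2I_n-\tau)_+$.
2. **Evaluation and update.** In the MDP $(r_n+b_n,P_n)$, compute the soft value of $\pi_{n-1}$ and let $\pi_n$ be greedy for it.
3. **Data.** Draw an independent time $T$ with $\Pr(T\ge t)=\gamma^t$. Run $\pi_n$ on the true system from $\rho$, and store the transition at time $T$ as $(z_n,y_n)$.

With threshold $\tau=0$, step 2 is one round of the iteration of Sukhija et al. (2025a), carried out in the learned model.

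**Choosing the parameters.** Fix $\delta\in(0,1)$ and put
$$L=1+\frac{Hr_{\max}}\sigma,\qquad\omega=1+\frac{HB^2}{\sigma^2},\qquad\varepsilon=\frac{\alpha_1}{4H},\qquad\eta=\frac{4L^2B^2}{\varepsilon}.$$
Let $\lambda=\lambda_N$ be the least integer such that
$$\lambda\ge4H^2\Big(\frac B\sigma+D+\log\frac{4N}\delta\Big),\qquad\lambda B^2\ge4\sigma^2\Big(3D\,\Gamma_{\lceil N/\lambda\rceil}+\log\frac4\delta\Big).\tag{2}$$
Thus $\lambda_N=O(\Gamma_N+\log(N/\delta))$, and $\lambda_N$ can be much smaller than $\Gamma_N$. Take $\alpha_2=\eta\lambda/D$ and any $\tau\in[0,\varepsilon/4]$.

### 3.2 Convergence of online MaxInfoRL

The cost of exploration is governed by a quantity that does not depend on $N$:
$$S=\sum_{m\ge1:\ \eta p_m>\tau}\min\{p_m,\ \eta p_m^2/\varepsilon\},\qquad p_m=\frac{12\Gamma_m}m.$$

**Theorem 3.1 (Online MaxInfoRL).** *Let Assumptions 1 and 2 hold, and put $\bar r=r_{\max}+3B+\eta+\alpha_1\sup_s\mathrm{KL}(\pi_0(\cdot|s)\|u)$. For a universal constant $C$, with probability at least $1-\delta$,*
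$$R_N\le C\,\frac{H^2L^2B^2}{\alpha_1}\Big(\omega+\min\{S,\Gamma_{\lceil N/\lambda_N\rceil}\}\Big)\lambda_N+C\,\frac{\omega^2H^7\bar r^2}{\alpha_1}.$$
*The last term is absent if $\gamma=0$ or if step 2 is repeated to convergence. In particular, $R_N=O(\lambda_N)$ if $\sum_m(\Gamma_m/m)^2<\infty$, and also if $\tau>0$ and $\Gamma_m=o(m)$.*

For concrete rates, let $d=d_s+d_a$ and $\mathcal A=[0,1]^{d_a}$, and evaluate the kernel at the state clipped to $[0,1]^{d_s}$.

**Corollary 3.2.** *With the other parameters fixed, the following bounds hold with probability at least $1-\delta$.*

| Kernel | Threshold $\tau$ | $R_N$ |
|---|---|---|
| Linear | $0$ | $O(\log N)$ |
| RBF | $0$ | $O(\log^{d+1}N)$ |
| Matérn, $\nu>d/2$ | $0$ | $O(N^{d/(2\nu+2d)})$ |
| Matérn, any $\nu>0$ | $\varepsilon/4$ | $O(N^{d/(2\nu+2d)})$ |

*For each kernel, the constants are polynomial in $H$ and $1/\alpha_1$.*

The proofs are in Appendix A. The idea is that a bonus of order $\sigma_n^2$ dominates the model error only up to a slack of order $\alpha_1/H$, and a Boltzmann policy tolerates this slack. The policy then loses only the *square* of each small perturbation. The model therefore costs its actual squared error, which sums to $O(\lambda_N)$. The bonus costs $\sigma_n^4$, whereas a bonus of order $\sigma_n$ would cost $\sigma_n^2$.

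**Unregularized regret.** Suppose the last term of the theorem is absent, as it is for bandits. By (2), $R_N=O(\lambda_N^2/\alpha_1)$. Against any policy in $\Pi$ whose divergence from $u$ is at most $K$ at all states, the unregularized regret is at most $R_N+\alpha_1HKN$. Tuning $\alpha_1$ gives $O(\lambda_N\sqrt{KN})$. For Hölder rewards on a cube, $K=O(\log N)$ suffices to approximate the best arm within $1/N$. Up to logarithms, this improves the $(N\Gamma_N)^{2/3}$ bound whenever that bound is sublinear. We claim optimality only for the soft regret.

## 4 Lower Bounds

In this section, $\Pi$ contains all policies with bounded entropy. The proofs are in Appendix B.

**Can any algorithm converge faster?** For Matérn kernels, the order in $N$ cannot be improved.

**Theorem 4.1.** *Consider the Matérn setting of Corollary 3.2 with $\rho$ uniform on $[0,1]^{d_s}$. There is $c>0$, independent of $N$ and $\alpha_1$, such that the following holds for all large $N$. For every algorithm, even one that keeps all transitions, some admissible $f^*$ gives*
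$$\Pr\big(R_N\ge c\,\alpha_1^{-1}N^{d/(2\nu+2d)}\big)\ge1/4.$$

**Does the optimistic bonus do as well?** It can be polynomially worse.

**Proposition 4.2.** *There is a bandit problem with $\Gamma_m=O(m^{d/(2\nu+d)})$ and the following property. Replace $b_n$ by $\beta\sigma_n$, for any $\beta\ge B$ and $1\le\lambda\le N$. On the event that $|r_n-r|\le\beta\sigma_n/2$ for all $n\le N$,*
$$R_N\ge c\,N(\lambda/N)^{2\nu/(2\nu+d)},$$
*where $c>0$ does not depend on $N,\lambda,\beta$.*

This is at least $cN^{d/(2\nu+d)}$ for every such $\lambda$. For $\lambda$ of order $N^{d/(2\nu+2d)}$, it is the square of the optimal rate. By Lemma A.2, the event has probability at least $1-\delta$ when $\beta=3B$ and (2) holds.

**Is a bonus needed?** Without one, the constants need not be polynomial.

**Proposition 4.3.** *For $\alpha_1\le1/8$, there is a bandit problem with a rank-one kernel and $B=1/2$ on which $\alpha_2=0$ gives $R_N\ge\frac1{16}\min\{N,e^{1/(4\alpha_1)}\}$ with probability at least $1/2$.*

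## 5 Related Works

**Soft policy iteration.** In a known MDP, this iteration converges linearly (Geist et al., 2019) and locally quadratically (Cen et al., 2022; Li et al., 2023). We use only the linear rate.

**Fast rates under regularization.** Tiapkin et al. (2023) showed that entropy regularization permits fast statistical rates, and Liu (2026) determined the sample complexity for finite MDPs. The closest regret bound is that of Zhao et al. (2025). It is a product of an eluder dimension and a log covering number, and for MDPs it assumes Bellman completeness. The kernel analogue of that product is $\lambda_N^2$, which we reduce to $\lambda_N$. Wu et al. (2025) obtain fast rates without a bonus, with constants exponential in the inverse temperature. The idea of exploring only down to a resolution set by the temperature appears in Foster et al. (2025) for linear softmax models.

**Intrinsic exploration and kernelized dynamics.** O'Donoghue (2021) pairs Boltzmann policies with a variance bonus and proves square-root Bayesian regret in tabular MDPs. For unregularized kernelized control, Kakade et al. (2020) obtain regret of order $\Gamma_N\sqrt N$, and Flynn et al. (2026) obtain Bayesian regret $\tilde O(\sqrt{N\Gamma_N})$. Hu and Simchi-Levi (2026) find the minimax exponent in a Sobolev-kernel model of RL. We borrow the use of Gaussian noise to compare dynamics from Kakade et al. (2020), and the growing ridge parameter from Whitehouse et al. (2023).

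## 6 Conclusion

The MaxInfoRL iteration learns the soft-optimal policy of an unknown continuous MDP with one update per episode, at the minimax rate for Matérn kernels.

The result has limitations. The critic is computed in the learned model, the parameters depend on $N$ and are not auto-tuned, and the dependence on $H$ is not optimized. Assumption 2 excludes Gaussian policy classes. Some restriction on $\Pi$ is necessary, since a class of two policies can encode a two-armed bandit, whose minimax regret is of order $\sqrt N$.

## References

- Aronszajn (1950). Theory of reproducing kernels. *Trans. AMS*.
- Cen, Cheng, Chen, Wei, Chi (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*
- Flynn, Watson, Posner, Peters (2026). Posterior sampling reinforcement learning with Gaussian processes for continuous control. arXiv:2603.08287.
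- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Mhammedi, Rohatgi (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT*.
- Geist, Scherrer, Pietquin (2019). A theory of regularized Markov decision processes. *ICML*.
- Haarnoja, Zhou, Abbeel, Levine (2018). Soft actor-critic. *ICML*.
- Hu, Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Janz, Akhavan, Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Kakade, Krishnamurthy, Lowrey, Ohnishi, Sun (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Lai, Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*
- Li, Hu, Wang, Zhan, Li, Lyu, Li (2023). Bridging the gap between Newton–Raphson method and regularized policy iteration. arXiv:2310.07211.
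- Liu (2026). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.
- O'Donoghue (2021). Variational Bayesian reinforcement learning with regret bounds. *NeurIPS*.
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Sukhija, Coros, Krause, Abbeel, Sferrazza (2025a). MaxInfoRL: Boosting exploration in reinforcement learning through information gain maximization. *ICLR*. arXiv:2412.12098.
- Sukhija, Treven, Sferrazza, Dörfler, Abbeel, Krause (2025b). SOMBRL: Scalable and optimistic model-based RL. *NeurIPS*.
- Tiapkin et al. (2023). Fast rates for maximum entropy exploration. *ICML*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vakili, Khezeli, Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Wendland (2004). *Scattered Data Approximation*. Cambridge University Press.
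- Whitehouse, Wu, Ramdas (2023). On the sublinear regret of GP-UCB. *NeurIPS*.
- Wu, Shi, Yang, Shen (2025). Greedy sampling is provably efficient for RLHF. *NeurIPS*.
- Zhao, Ye, Xiong, Gu, Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.

## A Analyzing Online MaxInfoRL

Write $\alpha=\alpha_1$, $\bar\Gamma=\Gamma_{\lceil N/\lambda\rceil}$, $e_n=\mu_n-f^*$, $\phi_n=\phi(z_n)$, and
$$v_n=\sigma_n^2(z_n)/\lambda\le1/\lambda,\qquad\psi(x)=\min\{x,x^2/\varepsilon\}.$$
Since $x/2\le\log(1+x)\le x$ on $[0,1]$,
$$\tfrac12\eta\sigma_n^2-\tfrac14\varepsilon\le b_n\le\eta\sigma_n^2\,\mathbf 1\{\eta\sigma_n^2>\tau\}.\tag{3}$$
We use the Donsker–Varadhan inequality $\mathbb E_pX\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^X$. Two Gaussians with covariance $\sigma^2I$ and means at distance $x$ have divergence $x^2/(2\sigma^2)$ and total variation distance at most $x/(2\sigma)$.

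### A.1 The learned model

**Lemma A.1.** *If $J\subset\{1,\dots,N\}$ and $|J|\le m\lambda$, then*
$$\tfrac12\sum_{n\in J}v_n\le\sum_{n\in J}\log(1+v_n)\le6\Gamma_m.\tag{4}$$
*Consequently, $\sum_{n\le N}\psi(b_n(z_n))\le\eta\lambda\min\{1+S,12\bar\Gamma\}$.*

*Proof.* Start with $M=I$ and repeat the following $m$ times: choose $n\in J$ maximizing $\|\phi_n\|_{M^{-1}}^2$, with repetitions allowed, and add $\phi_n\phi_n^\top$ to $M$. The successive maxima $1\ge t_1\ge\dots\ge t_m$ satisfy $\sum_i\log(1+t_i)=\log\det M\le2\Gamma_m$. So the final $M$ has $\|\phi_n\|^2_{M^{-1}}\le t_m\le4\Gamma_m/m$ for all $n\in J$.

Deleting the observations outside $J$ can only increase each $v_n$. By monotonicity and concavity of $\log\det$,
$$\sum_{n\in J}\log(1+v_n)\le\log\det\Big(I+\frac1\lambda\sum_{n\in J}\phi_n\phi_n^\top\Big)\le\log\det M+\frac1\lambda\sum_{n\in J}\|\phi_n\|^2_{M^{-1}}\le6\Gamma_m.$$
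This proves (4).

Taking all indices and using $\psi(b_n)\le\eta\sigma_n^2$ gives the bound $12\eta\lambda\bar\Gamma$. For the other bound, sort the numbers $\sigma_n^2(z_n)$ in decreasing order. By (4), the one of rank $m\lambda$ is at most $p_m$. By (3), the ranks in $[m\lambda,(m+1)\lambda)$ contribute at most $\lambda\psi(\eta p_m)\mathbf 1\{\eta p_m>\tau\}$. The ranks below $\lambda$ contribute at most $\lambda\eta$. Summing gives $\eta\lambda(1+S)$. ∎

The next proof starts from the classical least-squares recursion (Lai and Wei, 1982).

**Lemma A.2.** *Let $q_n=\sup_z\|\mu_{n+1}(z)-\mu_n(z)\|$. With probability at least $1-3\delta/4$:*

*(a) $\|e_n(z)\|^2\le2B^2\sigma_n^2(z)$ for all $z$ and $n\le N$;*

*(b) $\sum_{n\le N}\|e_n(z_n)\|^2\le8\lambda B^2$;*

*(c) $\sum_{n\le N}q_n^2\le9B^2$ and $\max_{n\le N}q_n\le\sigma/(2H^2)$.*

*Proof.* Let $\Phi_n=\sum_j\|e_{n,j}\|_{A_n}^2$, so that $\Phi_1\le\lambda B^2$. Abbreviate $e=e_n(z_n)$ and $v=v_n$, and let $w$ be the noise in $y_n$. We have $A_{n+1}e_{n+1,j}=A_ne_{n,j}+\phi_nw_j$. The Sherman–Morrison formula gives
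$$\Phi_{n+1}-\Phi_n=\frac{2\langle e,w\rangle+v\|w\|^2-\|e\|^2}{1+v}.$$
Given the past and $z_n$, a Gaussian integral gives
$$\mathbb E\exp\frac{2\langle e,w\rangle+v\|w\|^2}{4\sigma^2(1+v)}=\Big(\frac{2+2v}{2+v}\Big)^{D/2}\exp\frac{\|e\|^2}{4\sigma^2(1+v)(2+v)}.$$
Since $0\le v\le1$, the process
$$\exp\Big(\frac1{4\sigma^2}\Big[\Phi_{n+1}-\Phi_1+\frac14\sum_{i\le n}\|e_i(z_i)\|^2\Big]-\frac D2\sum_{i\le n}\log(1+v_i)\Big)$$
is a supermartingale starting at $1$. By Ville's inequality, (4) and (2), with probability at least $1-\delta/4$ we have for all $n\le N$
$$\Phi_{n+1}+\frac14\sum_{i\le n}\|e_i(z_i)\|^2\le\lambda B^2+4\sigma^2\Big(3D\bar\Gamma+\log\frac4\delta\Big)\le2\lambda B^2.$$
This gives (b). It also gives (a), because $\|e_n(z)\|^2\le\Phi_n\sigma_n^2(z)/\lambda$.

For (c), the identity $\mu_{n+1,j}-\mu_{n,j}=A_{n+1}^{-1}\phi_n(w_j-e_j)$ yields
$$q_n^2\le\frac{v\|w-e\|^2}{\lambda(1+v)}.\tag{5}$$
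We have $\mathbb E\exp\frac{v\|w\|^2}{2\sigma^2(1+v)}=(1+v)^{D/2}$. So, with probability at least $1-\delta/4$,
$$\sum_{n\le N}\frac{v_n\|w_n\|^2}{1+v_n}\le2\sigma^2\Big(3D\bar\Gamma+\log\frac4\delta\Big)\le\frac{\lambda B^2}2.$$
Together with (b) and $v/(1+v)\le1/2$, this gives $\sum q_n^2\le9B^2$.

Finally, by Gaussian concentration, with probability at least $1-\delta/4$ every $\|w_n\|$ is at most $\sigma(\sqrt D+\sqrt{2\log(4N/\delta)})$. Then (5), (a) and (2) give $q_n\le\|w-e\|/\lambda\le\sigma/(2H^2)$. ∎

### A.2 One update per episode suffices

Let $\mathcal T_n^\pi,\mathcal T_n$ be the Bellman operators of $(r_n+b_n,P_n)$, with fixed points $U_n^\pi,U_n^*$. Put $\Delta_n=\|U_n^*-U_n^{\pi_{n-1}}\|_\infty$.

**Lemma A.3.** *On the event of Lemma A.2, $\sum_{n\le N}\Delta_n^2\le512\,\omega H^5\bar r^2$.*

*Proof.* By (a) and (3), $r_n+b_n$ takes values in an interval of length $r_{\max}+3B+\eta$. Since $u\in\Pi$, the span $\sup U_n^*-\inf U_n^*$ is at most $H\bar r$. Also, $\Delta_1\le H\bar r$.

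Policy improvement gives $U_n^{\pi_n}\ge\mathcal T_nU_n^{\pi_{n-1}}$. Hence $\|U_n^*-U_n^{\pi_n}\|_\infty\le\gamma\Delta_n$, and $U_n^{\pi_n}$ has span at most $H\bar r+\Delta_n$.

Sherman–Morrison and Cauchy–Schwarz give $0\le\sigma_n^2-\sigma_{n+1}^2\le v_n$, so $|b_{n+1}-b_n|\le\eta v_n$. Therefore
$$\|\mathcal T^\pi_{n+1}V-\mathcal T^\pi_nV\|_\infty\le q_n+\eta v_n+\frac{q_n}{2\sigma}\operatorname{span}(V).$$
The same bound holds for the optimal operators. A fixed point $V$ of the old operator is within $H$ times this amount of the new fixed point. Apply this to $U_n^*$ and $U_n^{\pi_n}$, and use $Hq_n/(2\sigma)\le1/(4H)$:
$$\Delta_{n+1}\le\Big(1-\frac1{2H}\Big)\Delta_n+2H\Big[\Big(1+\frac{H\bar r}\sigma\Big)q_n+\eta v_n\Big].$$
By (4) and (2), $\sum v_n^2\le12\bar\Gamma/\lambda\le B^2/\sigma^2$. Taking $\ell_2$ norms gives
$$\|\Delta\|_2\le2H\Big(H\bar r+2H\Big[3B\Big(1+\frac{H\bar r}\sigma\Big)+\frac{\eta B}\sigma\Big]\Big)\le16H^2\bar r\Big(1+\frac{HB}\sigma\Big).$$
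Finally, $(1+HB/\sigma)^2\le2H\omega$. ∎

### A.3 Two comparison lemmas

Define $G^\pi x(s)=\mathbb E^\pi[\sum_{t\ge0}\gamma^tx(s_t,a_t)\mid s_0=s]$ under $P$. Define $\hat G^\pi$ in the same way under a second kernel $\hat P$.

**Lemma A.4.** *Let $x$ be bounded with $x\le\varepsilon+\theta$ for a constant $\theta\ge0$. For any policies $\pi,\pi'$,*
$$\hat G^{\pi'}\big[x-\alpha\mathrm{KL}(\pi'\|\pi)\big]-\hat G^\pi x\le\hat G^\pi\psi(|x|)+H\theta.$$

*Proof.* First suppose $|x|\le\varepsilon$. Let $T$ be independent of the trajectory with $\Pr(T\ge t)=\gamma^t$, and put $X=\sum_{t\le T}x(s_t,a_t)/\alpha$. The divergence between the laws of the stopped trajectory under $\pi'$ and $\pi$ is $\hat G^{\pi'}\mathrm{KL}(\pi'\|\pi)$. By Donsker–Varadhan and $\log y\le y-1$, the left side of the claim is at most $\alpha\mathbb E^\pi[e^X-1-X]$.

Let $x_t=|x(s_t,a_t)|/\alpha$ and $Y_t=\sum_{i=t}^Tx_i$. Telescoping twice and using convexity,
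$$e^X-1-X\le e^{Y_0}-1-Y_0\le\sum_{i\le T}x_i(e^{Y_i}-1)\le\sum_{i\le t\le T}x_ix_te^{Y_t}.$$
We have $Y_t\le(T-t+1)/(4H)$ and
$$\mathbb E\big[e^{(T-t+1)/(4H)}\mid T\ge t\big]=\frac{1-\gamma}{e^{-1/(4H)}-\gamma}\le\frac43.$$
For a fixed trajectory, the average of the last sum over $T$ is therefore at most
$$\frac43\sum_{i\le t}\gamma^{(t-i)/2}(\gamma^{i/2}x_i)(\gamma^{t/2}x_t)\le\frac{4}{3(1-\sqrt\gamma)}\sum_t\gamma^tx_t^2\le4H\sum_t\gamma^tx_t^2.$$
Here we applied Cauchy–Schwarz for each value of $t-i$. This bounds the left side by $\hat G^\pi[x^2]/\varepsilon$.

In general, let $\bar x$ be $x$ clipped to $[-\varepsilon,\varepsilon]$. Apply the first case to $\bar x$, and use $x\le\bar x+\theta$ and $\bar x-x+\bar x^2/\varepsilon\le\psi(|x|)$. ∎

The next lemma is a discounted form of multiplicative change of measure (cf. Foster et al., 2021).

**Lemma A.5.** *Let $g\ge0$ be bounded with $\hat G^\pi g\le M$, and let $\kappa(z)=\mathrm{KL}(P(\cdot|z)\|\hat P(\cdot|z))$. Then*
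$$G^\pi g\le2\hat G^\pi g+2MG^\pi\kappa,\qquad\hat G^\pi g\le2G^\pi g+2MG^\pi\kappa.$$

*Proof.* Let $W=\hat G^\pi g$, so that $\gamma\mathbb E_\pi\hat PW=W-\mathbb E_\pi g$.

Take $F(x)=2M\log(1+x/M)$. It is concave, $F(0)=0$, and $1\le F'\le2$ on $[0,M]$. Donsker–Varadhan gives $PF(W)\le F(\hat PW)+2M\kappa$. By Jensen's inequality,
$$\gamma\mathbb E_\pi PF(W)\le F(W-\mathbb E_\pi g)+2M\mathbb E_\pi\kappa\le F(W)-\mathbb E_\pi g+2M\mathbb E_\pi\kappa.$$
Applying $G^\pi$ gives $G^\pi g\le F(W)+2MG^\pi\kappa$, and $F(W)\le2W$.

Now take $F(x)=-2M\log(1-x/(2M))$. It is convex, with $F(0)=0$ and $1\le F'\le2$ on $[0,M]$. Donsker–Varadhan gives $PF(W)\ge F(\hat PW)-2M\kappa$. Hence
$$\gamma\mathbb E_\pi PF(W)\ge F(W)-2\mathbb E_\pi g-2M\mathbb E_\pi\kappa.$$
Apply $G^\pi$ and use $F(W)\ge W$. ∎

### A.4 Proof of Theorem 3.1

Work on the event of Lemma A.2. Fix $n$, and put $\hat P=P_n$, $\pi=\pi_n$ and $U=U_n^{\pi_{n-1}}$. Define
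$$g=V^*-\mathcal T^\pi V^*\ge0,\qquad\zeta=\mathcal T_nU-U\in[0,\Delta_n],\qquad\xi=b_n+r_n-r+\gamma(P_n-P)V^*.$$
We must bound $V^*-V^\pi=G^\pi g$.

**The gap in the model.** For any $\pi'\in\Pi$ and bounded $V$, we have $U_n^{\pi'}-V=\hat G^{\pi'}[\mathcal T_n^{\pi'}V-V]$. Taking $V=V^*$ gives
$$U_n^{\pi^*}-V^*=\hat G^{\pi^*}\xi,\qquad U_n^\pi-V^*=\hat G^\pi[\xi-g].$$
Taking $V=U$ and using (1) in the model gives
$$U_n^{\pi^*}-U\le\hat G^{\pi^*}[\zeta-\alpha\mathrm{KL}(\pi^*\|\pi)],\qquad U_n^\pi-U=\hat G^\pi\zeta.$$
With $x=\zeta-\xi$, these four relations imply
$$\hat G^\pi g\le\hat G^{\pi^*}[x-\alpha\mathrm{KL}(\pi^*\|\pi)]-\hat G^\pi x.\tag{6}$$

The span of $V^*$ is at most $Hr_{\max}$. By Lemma A.2(a),
$$|\xi-b_n|\le L\|e_n\|\le\sqrt2LB\sigma_n\le\tfrac14\varepsilon+\tfrac12\eta\sigma_n^2.$$
By (3), $\xi\ge-\varepsilon/2$. Hence $x\le\Delta_n+\varepsilon/2\le\varepsilon+\Delta_n^2/(2\varepsilon)$.

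Also, $|x|\le b_n+L\|e_n\|+\Delta_n$ and $\psi(3y)\le9\psi(y)$. So $\psi(|x|)\le9c_n+9\Delta_n^2/\varepsilon$, where
$$c_n=\psi(b_n)+\frac{\eta\|e_n\|^2}{4B^2}\le2\eta.$$
Lemma A.4 and (6) now give
$$\hat G^\pi g\le9\hat G^\pi c_n+10H\Delta_n^2/\varepsilon.$$

**The gap in the true system.** Apply the first inequality of Lemma A.5 to $g$, with $M=18H\eta+10H\Delta_n^2/\varepsilon$. Apply the second to $c_n$, with $M=2H\eta$. Together they give
$$G^\pi g\le36G^\pi c_n+108H\eta\,G^\pi\kappa+20(1+G^\pi\kappa)H\Delta_n^2/\varepsilon.$$
Here $\kappa\le\|e_n\|^2/(2\sigma^2)\le B^2/\sigma^2$. Therefore
$$V^*-V^{\pi_n}\le54\,G^{\pi_n}X_n+\frac{20\,\omega H\Delta_n^2}\varepsilon,\qquad X_n=\psi(b_n)+\omega\eta\min\Big\{\frac{\|e_n\|^2}{B^2},2\Big\}.\tag{7}$$

**Summing over episodes.** Let $\mathbb E_n$ condition on the first $n-1$ episodes. By step 3, $\mathbb E_{s\sim\rho}G^{\pi_n}X_n(s)=H\,\mathbb E_nX_n(z_n)$.

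On every outcome, $0\le X_n\le3\omega\eta$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the exponential of $\sum_n[\frac12\mathbb E_nX_n(z_n)-X_n(z_n)]/(3\omega\eta)$ has mean at most $1$. So, with probability at least $1-\delta/4$,
$$\sum_n\mathbb E_nX_n(z_n)\le2\sum_nX_n(z_n)+6\omega\eta\log\frac4\delta.$$
By Lemma A.1, Lemma A.2(b) and (2), the right side is at most $C\eta\lambda(\omega+\min\{S,\bar\Gamma\})$. Sum (7), apply Lemma A.3, and substitute $\eta$ and $\varepsilon$. This proves the stated bound, with total failure probability at most $\delta$.

If step 2 is repeated to convergence, or if $\gamma=0$, then $\pi_n$ is greedy for $U_n^*$. We may then take $U=U_n^*$ and replace $\Delta_n$ by $0$. Finally, either of the two conditions on $\Gamma_m$ makes $S$ finite. ∎

### A.5 Proof of Corollary 3.2

For linear and RBF kernels, $\Gamma_m$ is $O(\log m)$ and $O(\log^{d+1}m)$, respectively (Srinivas et al., 2010). Then $S\le(\eta/\varepsilon)\sum_mp_m^2=O(\eta/\varepsilon)$, and the claims follow.

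For Matérn kernels, we include the standard Fourier bound on $\Gamma_m$ (see also Vakili et al., 2021; Janz et al., 2026). The RKHS on the cube consists of the restrictions of Sobolev functions of order $\ell=\nu+d/2$, with an equivalent norm (Wendland, 2004, Chapter 10). Multiplying an extension by a smooth cutoff gives a periodic extension on a larger cube, with comparable norm. By the inclusion theorem for RKHSs (Aronszajn, 1950), $k$ is dominated in the positive semidefinite order by a multiple of the periodic Sobolev kernel. Hadamard's inequality in the Fourier basis gives
$$\Gamma_m\le\sum_{j\in\mathbb Z^d}\log\big(1+Cm(1+|j|^2)^{-\ell}\big)=O(m^{d/(2\nu+d)}).$$
Thus (2) holds with $\lambda=O(N^{d/(2\nu+2d)}+\log(N/\delta))$.

Split the sum defining $S$ at a large constant multiple of $1+(\eta/\varepsilon)^{(2\nu+d)/(2\nu)}$. The first part is $O(1+(\eta/\varepsilon)^{d/(2\nu)})$. If $\tau=\varepsilon/4$, the rest is empty. If $\nu>d/2$, the rest is at most the tail of $(\eta/\varepsilon)\sum p_m^2$, which obeys the same bound as the first part. ∎

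## B Proofs of the Lower Bounds

Let $\ell=\nu+d/2$. Divide $[0,1]^d$ into $M=h^{-d}$ cells of side $h$. Fix a nonzero smooth function $\varphi$, compactly supported in the open unit cube, with $|\varphi|\le1$. Let $\varphi_i$ be its rescaled copy on cell $i$. For any signs $\chi_i$,
$$\|\varphi_i\|_k\le Ch^{-\nu},\qquad\Big\|\sum_i\chi_i\varphi_i\Big\|_k\le Ch^{-\ell}.\tag{8}$$
For integer Sobolev orders, these bounds follow from scaling and disjoint supports. Interpolation gives the other orders.

**Proof of Theorem 4.1.** We use Assouad's method (Tsybakov, 2009). Take $\varphi$ odd under reflection of the first action coordinate about $1/2$. Set $1/h=\lceil N^{1/(2\ell+d)}\rceil$ and $\theta=c_0h^\ell$. Let the state coordinates of $f^*$ vanish, and let the reward be $r_\chi=\theta\sum_i\chi_i\varphi_i$. By (8), these instances are admissible for small $c_0$. Take $N$ large enough that $\theta\le\alpha$.

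Actions do not affect transitions, so $\pi^*_\chi=e^{r_\chi/\alpha}/Z(s)$. By oddness, $Z$ does not depend on $\chi$, and $Z\le e$. On cell $i$, the function $\sqrt{\pi^*_\chi}$ therefore has two possible forms, determined by $\chi_i$. Their squared $L^2$ distance is at least $c\theta^2h^d/\alpha^2$. Moreover,
$$\mathbb E_\rho[V^*-V^{\pi_n}]\ge\alpha\,\mathbb E_\rho\mathrm{KL}(\pi_n\|\pi^*_\chi)\ge\alpha\int_{[0,1]^d}\big(\sqrt{\pi_n}-\sqrt{\pi^*_\chi}\big)^2.$$
Estimate $\chi_i$ in episode $n$ by the form closer to $\sqrt{\pi_n}$ on cell $i$. If a fraction $F$ of the $NM$ estimates is wrong, the triangle inequality gives $R_N\ge cFN\theta^2/(4\alpha)$.

Let $\mathbb P_\chi$ be the law of the whole interaction, and let $\chi^i$ be $\chi$ with sign $i$ flipped. The expected number of transitions is $NH$, so the chain rule gives
$$\frac1M\sum_i\mathrm{KL}(\mathbb P_\chi\|\mathbb P_{\chi^i})\le\frac{2\theta^2NH}{\sigma^2M}\le\frac18$$
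for small $c_0$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. For uniform $\chi$ we get $\mathbb EF\ge3/8$, and hence $\Pr(F\ge1/8)\ge1/4$. Some fixed $\chi$ satisfies the same bound. Finally, $N\theta^2$ has order $N^{d/(2\ell+d)}=N^{d/(2\nu+2d)}$. ∎

**Proof of Proposition 4.2.** Let $\gamma=0$ and $f^*=0$, so that $\pi^*=u$. Let $\mathcal A$ be the disjoint union of two $d$-dimensional unit cubes $\mathcal A_0,\mathcal A_1$. The kernel ignores the state. It is Matérn on $\mathcal A_1$ and vanishes if either action lies in $\mathcal A_0$.

Set $1/h=\lceil(N/\lambda)^{1/(2\nu+d)}\rceil$. At any time, at least half the cells of $\mathcal A_1$ contain at most $2Nh^d$ observations. For such a cell, (8) gives
$$\|\varphi_i\|_k^2+\frac1\lambda\sum_{j<n}\varphi_i(z_j)^2\le Ch^{-2\nu}.$$
By Cauchy–Schwarz, $\sigma_n\ge ch^\nu|\varphi_i|$ on that cell. Hence $\int_{\mathcal A_1}\sigma_n\ge ch^\nu$.

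On $\mathcal A_0$ we have $r_n=\sigma_n=0$. On the stated event, Jensen's inequality gives
$$\log\frac{\pi_n(\mathcal A_1)}{\pi_n(\mathcal A_0)}\ge\frac\beta{2\alpha}\int_{\mathcal A_1}\sigma_n\ge ch^\nu.$$
By Pinsker's inequality, each episode has regret $\alpha\mathrm{KL}(\pi_n\|u)\ge ch^{2\nu}$. Sum over $n$. ∎

**Proof of Proposition 4.3.** Let $\gamma=0$. Choose $E\subset\mathcal A$ with $u(E)=q=e^{-1/(4\alpha)}\le1/4$. Set $k(z,z')=\mathbf 1_E(a)\mathbf 1_E(a')$ and $r=\frac12\mathbf 1_E$, and let the other coordinates of $f^*$ vanish.

The uniform policy on $E$ has soft value $1/4$. Until an action in $E$ is observed, $\mu_n=0$ and $\pi_n=u$, whose soft value is $q/2\le1/8$. With probability at least $1/2$, no such action occurs in the first $\lfloor1/(2q)\rfloor$ episodes. In that case, $R_N\ge\frac18\min\{N,1/(2q)\}$. ∎
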